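# Hardness of approximating the ergodic measure for piecewise Ornstein–Uhlenbeck processes: Brownian versus α-stable noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Pang, Wang and Xu approximate the ergodic measures of piecewise α-stable Ornstein–Uhlenbeck (OU) processes, $1<\alpha\le2$, by an Euler–Maruyama (EM) scheme, under an assumption that makes the drift contractive. We study what remains when this assumption is weakened to the presence of abandonment, for phase-type service matrices. For Brownian noise, we prove that the stationary mean idleness is NP-hard to approximate within any constant factor, even when the dimension and coefficients are polynomially bounded. Hence no algorithm samples the ergodic measure in polynomial time in Wasserstein-1 distance, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also construct a fixed model with load parameter $\beta$ on which the EM scheme with small steps, from one of two starting points, needs simulated time $e^{c\beta^2}$ if $\alpha=2$ and $c\beta^\alpha$ if $\alpha<2$. In contrast, for rotationally symmetric noise with fixed $\alpha\in(1,2)$, polynomially many EM steps suffice for every model in the class.

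## 1. Introduction

Many-server queues in heavy traffic lead to the equation
$$
d\mathbf X_t=g(\mathbf X_t)\,dt+\boldsymbol\sigma\,d\mathbf Z_t,\qquad g(\mathbf x)=\boldsymbol\ell-\mathbf M\mathbf x+(\mathbf e'\mathbf x)^+(\mathbf M-\boldsymbol\Gamma)\mathbf v \tag{1.1}
$$
on $\mathbb R^d$. Here $\mathbf e=(1,\dots,1)'$, $\mathbf v$ is a probability vector, $\mathbf M$ is a nonsingular M-matrix, $\boldsymbol\Gamma$ is a nonnegative diagonal matrix of abandonment rates, and $\boldsymbol\sigma$ is invertible. The quantities $(\mathbf e'\mathbf x)^+$ and $(\mathbf e'\mathbf x)^-$ are the queue length and the idleness. For $\alpha=2$, $\mathbf Z$ is a standard Brownian motion. For $\alpha\in(1,2)$, it is a standard cylindrical or rotationally symmetric α-stable process.

Given steps $\eta_n>0$ and $t_n=\eta_1+\dots+\eta_n$, the EM scheme is
$$
\mathbf Y_{t_{n+1}}=\mathbf Y_{t_n}+\eta_{n+1}g(\mathbf Y_{t_n})+\boldsymbol\sigma(\mathbf Z_{t_{n+1}}-\mathbf Z_{t_n}),\qquad \mathbf Y_0=\mathbf x .
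$$
For suitable decreasing steps and all three noises, Jin, Pang, Wang and Xu [12] bound its Wasserstein-1 distance to the ergodic measure $\mu$ by $C(1+|\mathbf x|)\eta_n^{1/\alpha}$. Besides $\boldsymbol\Gamma\mathbf v\ne\mathbf 0$, they assume that $\mathbf M\mathbf v\ge\boldsymbol\Gamma\mathbf v$ or that $\mathbf M$ is diagonal. This gives contraction in a quadratic norm. We ask whether efficient approximation survives without it, and work under the following condition.

**Assumption 1.1.** $\mathbf e'\mathbf M\ge\mathbf 0$ and $\boldsymbol\Gamma\mathbf v\neq\mathbf 0$.

The first part is the standing hypothesis of [1, 6], and holds for every phase-type service matrix. Under Assumption 1.1 an invariant probability measure $\mu$ exists (Lemma 2.1). It is unique for Brownian noise by ellipticity, and for rotationally symmetric noise by Theorem 1.4. For cylindrical noise, $\mu$ denotes any invariant probability measure.

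### 1.1. Related works

*Piecewise OU processes.* Ergodicity was studied by Dieker and Gao [6] and by Arapostathis, Pang and Sandrić [1]. Algorithms for $\mu$ appear in [9, 12, 13]. We know of no earlier hardness result for this class. Oscillation and bistability are known in other many-server models, where they come from overload controls [19] or customer slowdown [21].

*Complexity of stationary behaviour.* Gamarnik [8] proved that exact stationary probabilities of constrained random walks are uncomputable. Hardness is known for the control of queueing networks [18] and the stability of discrete-time piecewise linear systems [2]. Braverman, Rojas and Schneider [3] study the space needed to compute ergodic measures of general noisy maps. In (1.1) the drift is continuous, has a single kink, and obeys the sign constraints of a queue.

*Light and heavy tails.* Exit times from a well are exponentially long for small Gaussian noise [7] and polynomially long for small stable noise [11]. Couplings through jumps are developed in [15]. A separation between Gaussian and stable proximal samplers for heavy-tailed targets is proved in [10].

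*Ideas used here.* The reduction of a many-server limit to a scalar convolution equation follows Reed [20]. Our energy is a continuous-time version of the one found by Cosnard, Moumida, Goles and de St. Pierre [5] for a neuron with symmetric memory. Encoding cliques by quadratic forms is due to Motzkin and Straus [16]; see also [17]. Making the clique problem translation invariant by means of distinct triple sums is due to Codenotti, Gerace and Vigna [4]. Comparing entrance and exit costs is the method of Freidlin and Wentzell [7], which we need with polynomial control of all constants.

### 1.2. Our contributions and main results

The *size* of a model is
$$
\mathfrak s=\max\{2,\ d,\ \|\mathbf M\|,\ \|\mathbf M^{-1}\|,\ \|\boldsymbol\Gamma\|,\ |\boldsymbol\Gamma\mathbf v|^{-1},\ |\boldsymbol\ell|,\ \|\boldsymbol\sigma\|,\ \|\boldsymbol\sigma^{-1}\|\}.
$$
Let $\omega(G)$ be the clique number of a graph $G$. Given $G$ and $\kappa\ge\omega(G)$, it is NP-hard to decide whether $\omega(G)=\kappa$, since Karp's reduction from satisfiability produces a $\kappa$-partite graph [14].

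**Theorem 1.2 (Brownian noise: hardness).** *Let $\alpha=2$. A deterministic polynomial-time algorithm does the following. Its input is a graph $G$ on $r\ge r_0$ vertices and an integer $\kappa\in[2,r]$ with $\omega(G)\le\kappa$, where $r_0$ is an absolute constant. Its output is a rational $\vartheta\ge1$ and a model with rational data satisfying Assumption 1.1, with $\boldsymbol\sigma=\mathbf I$ and $\mathfrak s\le r^{O(1)}$, such that*
$$
\mu\big((\mathbf e'\mathbf x)^-\big)\le\vartheta\quad\text{if }\omega(G)<\kappa,\qquad\qquad \mu\big((\mathbf e'\mathbf x)^-\big)\ge r\vartheta\quad\text{if }\omega(G)=\kappa .
$$
*Consequently, for Brownian models satisfying Assumption 1.1:*

1. *It is NP-hard to approximate the mean idleness within any constant factor, or the mean queue length within additive error $1$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm samples a law within $\mathcal W_1$-distance $\delta$ of $\mu$ in time polynomial in the input length, $\mathfrak s$ and $1/\delta$.*

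For the EM scheme itself there is a lower bound that needs no complexity hypothesis.

**Theorem 1.3 (Metastability).** *There are $\mathbf M,\boldsymbol\Gamma,\mathbf v$ satisfying Assumption 1.1, points $\mathbf x_1,\mathbf x_2$ and $\eta_0>0$ with the following property. For each of the three noises there is $c>0$ such that, for $\boldsymbol\sigma=\mathbf I$, $\boldsymbol\ell=\beta\mathbf v$, all large $\beta$ and all steps in $(0,\eta_0]$,*
$$
\max_{i=1,2}\mathcal W_1\big(\mu,\mathcal L(\mathbf Y_{t_n}^{\beta\mathbf x_i})\big)\ge c\beta\qquad\text{whenever}\qquad t_n\le\begin{cases}e^{c\beta^2},&\alpha=2,\\ c\beta^\alpha,&\alpha<2.\end{cases}
$$

The hardness in Theorem 1.2 depends on the light tails of the noise.

**Theorem 1.4 (Stable noise: polynomial cost).** *Let $\mathbf Z$ be rotationally symmetric with $\alpha\in(1,2)$. There are $C,C',c>0$ depending only on $\alpha$ such that the following holds under Assumption 1.1. If $|\mathbf x|\le\mathfrak s$ and the steps are nonincreasing with $\eta_1\le\mathfrak s^{-C}$, then for $0\le j<n$,*
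$$
\mathcal W_1\big(\mu,\mathcal L(\mathbf Y^{\mathbf x}_{t_n})\big)\le\mathfrak s^{C}\Big[(t_n-t_j)^{-1/(1+\alpha)}+(t_n-t_j)\,\eta_{j+1}^{1/\alpha}\Big]^{c}.
$$
*In particular, the steps $\eta_n=\mathfrak s^{-C}n^{-3/4}$ give error at most $\delta\in(0,1)$ for all $n\ge(\mathfrak s/\delta)^{C'}$.*

Thus the structural assumption of [12] can be removed at polynomial cost for rotationally symmetric stable noise. For Brownian noise no algorithm achieves this, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The results have some limits. The exponents in Theorem 1.2 are very large. Its instances have class-dependent abandonment, so they do not cover $\boldsymbol\Gamma=\gamma\mathbf I$, and their covariance $\mathbf I$ is not derived from a particular prelimit queue. Theorem 1.4 does not give the rate $\eta_n^{1/\alpha}$. We leave the complexity of the cylindrical case open.

### 1.3. Notations

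Vectors and matrices are bold, and matrix norms are operator norms. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. For functions on the circle $\mathbb T=\mathbb R/L\mathbb Z$, the symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_p$ and $*$ refer to Lebesgue measure of total mass $L$, and $\|\cdot\|=\|\cdot\|_2$. We identify densities with measures. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $r\to\infty$. Throughout, $r$ is sufficiently large.

## 2. Key ingredients for the proofs of the main results

The lemmas of this section are proved in Appendix A.

### 2.1. A scalar equation and moment estimates

We allow an extra drift $\mathbf b_t$. If $d\mathbf U_t=(g(\mathbf U_t)+\mathbf b_t)\,dt+\boldsymbol\sigma\,d\mathbf Z_t$, then
$$
\mathbf U_t=\mathbf V_t+\int_0^te^{-\mathbf Ms}(\mathbf M-\boldsymbol\Gamma)\mathbf v\,(\mathbf e'\mathbf U_{t-s})^+\,ds, \tag{2.1}
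$$
where
$$
\mathbf V_t=e^{-\mathbf Mt}\mathbf U_0+\int_0^te^{-\mathbf Ms}(\boldsymbol\ell+\mathbf b_{t-s})\,ds+\int_0^te^{-\mathbf M(t-s)}\boldsymbol\sigma\,d\mathbf Z_s .
$$
So $\mathbf e'\mathbf U$ solves a closed convolution equation with kernel
$$
k(s)=\mathbf e'e^{-\mathbf Ms}(\mathbf M-\boldsymbol\Gamma)\mathbf v,\qquad s\ge0 .
$$

**Lemma 2.1.** *Suppose Assumption 1.1 holds. Let $1\le p<\alpha$, or $1\le p<\infty$ if $\alpha=2$. For some $C=C(\alpha,p)$,*
$$
\sup_{s\le t}\|\mathbf U_s\|_p\le\mathfrak s^C\Big(1+\|\mathbf U_0\|_p+\sup_{s\le t}\|\mathbf b_s\|_p\Big),\qquad t\ge0 .
$$
*Equation (1.1) has an invariant probability measure, and every such measure satisfies $\mu(|\mathbf x|^p)^{1/p}\le\mathfrak s^C$.*

### 2.2. A kernel that encodes cliques

Fix $G,r,\kappa$ as in Theorem 1.2, and set
$$
b=\tfrac1{20},\qquad B=r^6,\qquad A=B^7,\qquad N=B^{13},\qquad L=N^2,
$$
$$
h=L^{-4},\qquad \varepsilon=L^{-7},\qquad T=L\varepsilon^{-4},\qquad E_*=\varepsilon/\kappa .
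$$
Choose integers $a_1,\dots,a_r\in[1,B]$ such that $a_i+a_j+a_l$ determines the multiset $\{i,j,l\}$. A greedy choice works, because at most $6r^5$ values are forbidden at each step. Put
$$
D=\{0\}\cup\{a_i-a_j:\ i,j\text{ adjacent in }G\}.
$$
A *pattern* is a set of integers all of whose differences lie in $D$.

**Lemma 2.2.** *The largest pattern has $\omega(G)$ elements.*

Let $W_0$ be the continuous even function that equals $2-\kappa$ on $[0,2/5]$, equals $1$ on $[1/2,\infty)$, and is linear in between. Define
$$
\pi(u)=B\min\{b,(|u|-b)^+\},\qquad W(\theta)=\min\{1,(4B+1-|\theta|)^+\}\,\big[W_0(\theta)-\pi(\operatorname{dist}(\theta,D))\big].
$$
We regard $W$ as a function on $\mathbb T$. It is even and $2B$-Lipschitz, and
$$
W\le1,\qquad W(\theta)\le0\ \text{ for }|\theta|\ge B,\qquad \|W\|_\infty\le B,\qquad \|W\|_1\le10B^2 .
$$
Two points are *in conflict* if they are at distance at most $4B$ and their difference is at distance at least $2b$ from $D$. At such a difference, $W\le1-Bb$.

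For a finite measure $Q\ge0$ on $\mathbb T$, write $m(Q)=Q(\mathbb T)$ and $w(Q)=\int W*Q\,dQ$.

**Lemma 2.3.**

(i) *If $\omega(G)<\kappa$, then $w(Q)\le0$ for all $Q\ge0$.*

(ii) *If $m(Q)=1$, $w(Q)\ge3/(4\kappa)$ and $\max W*Q\le w(Q)+B^{-2}$, then $\max W*Q\ge0.9/\kappa$.*

(iii) *If $\mathcal C$ is a pattern of size $\kappa$, there is a smooth probability density $\Phi$ that gives mass $1/\kappa$ to each interval $z+[-b/2,b/2]$, $z\in\mathcal C$, and satisfies $\|\Phi\|_\infty=O(1)$, $\|\Phi'\|+\|\Phi''\|=O(r^2)$, and*
$$
W*\Phi=1/\kappa\ \text{ on }\operatorname{supp}\Phi,\qquad \|(W*\Phi)^+-b\Phi\|^2=O\big(1/(r\kappa)\big).
$$

### 2.3. A delay equation and its energy

On $\mathbb T$, let
$$
\psi=(2h)^{-1}\mathbf 1_{[-h,h]},\qquad K=(1-\varepsilon/A)\psi+\varepsilon W-1/L .
$$
Then $\|K\|_1\le3$ and $\int K=O(\varepsilon B^2)$. Let $K_L$ be the function on $\mathbb R$ that equals $K$ on $[0,L]$ and vanishes elsewhere. We study
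$$
y(t)=1/L+(K_L*q)(t)+\zeta(t),\qquad q(t)=y(t)^+ . \tag{2.2}
$$
A *profile* is a nonnegative function in $L^2(\mathbb T)$. The profile $Q_t$ of $q$ is defined by $Q_t(s\bmod L)=q(s)$ for $s\in(t-L,t]$.

Let $SQ=\varepsilon^{-1}\big(Q-(1-\varepsilon/A)\psi*Q\big)$. This operator is self-adjoint. By Young's inequality and Taylor's formula,
$$
\langle Q,SQ\rangle\ge\|Q\|^2/A,\qquad \|SR\|_p\le\|R\|_p/A+\|R''\|_p/L\quad(R\text{ smooth}). \tag{2.3}
$$
Define $\lambda(Q)=(m(Q)-1)/(\varepsilon L)$ and
$$
F(Q)=Q-1/L-K*Q=\varepsilon\big(SQ-W*Q+\lambda(Q)\big),
$$
$$
\mathcal E(Q)=\frac\varepsilon2\big(w(Q)-\langle Q,SQ\rangle\big)-\frac{(m(Q)-1)^2}{2L}.
$$
The gradient of $\mathcal E$ is $-F$. Call a profile *critical* if $\|\min\{Q,F(Q)\}\|\le\varepsilon^2$. Equivalently, $Q$ is within $\varepsilon^2$ of $(1/L+K*Q)^+$.

**Lemma 2.4.** *Let $Q$ be critical and $\lambda=\lambda(Q)$. Then $m(Q)=1+O(L^{-6})$, $\|Q\|^2=O(A)$, and*
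$$
-O(B^2/L)\le\lambda\le w(Q)+O(L^{-6}),\qquad \mathcal E(Q)=\frac\varepsilon2\big(\lambda+O(L^{-6})\big).
$$
*Moreover, $\mathcal E(Q)\notin[0.40E_*,\,0.44E_*]$.*

This gap in the critical energies produces a trap.

**Lemma 2.5.** *Let $q\ge0$ be bounded on $[-L,T]$ and satisfy (2.2) on $(0,T]$. Put $\Delta(t)=q(t)-q(t-L)$.*

(i) *$\frac d{dt}\mathcal E(Q_t)\ge\Delta(t)^2/4-\zeta(t)^2$ almost everywhere.*

(ii) *$\|\min\{Q_t,F(Q_t)\}\|^2\le10\int_{t-L}^t(\Delta^2+\zeta^2)$ for $L\le t\le T$.*

(iii) *Suppose $\int_0^T\zeta^2\le0.02E_*$. Then $\mathcal E(Q_t)\ge\mathcal E(Q_s)-0.02E_*$ for $0\le s\le t\le T$. If also $\mathcal E(Q_0)\ge0.42E_*$, then $\mathcal E(Q_T)\ge0.42E_*$.*

### 2.4. Realization by a piecewise OU process

Let $\nu=L^{C_*}$, where $C_*$ is a large absolute integer. Call a quantity *negligible* if it is at most $L^C\nu^{-c}$ for absolute constants $C,c>0$ that do not depend on $C_*$. Only finitely many such quantities occur below, and we fix $C_*$ so that all of them are smaller than $\varepsilon^3$.

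Take $d=\nu L+\nu^4$ and $\boldsymbol\sigma=\mathbf I$. Define
$$
(\mathbf M\mathbf x)_i=\nu(x_i-x_{i+1})\quad(i<\nu L),\qquad(\mathbf M\mathbf x)_i=\nu x_i\quad(i\ge\nu L).
$$
The first $\nu L$ coordinates form an Erlang chain. We call the other $\nu^4$ coordinates *free*. Set
$$
\gamma=\frac{1-\int K}{L-h},\qquad f=K_L+\gamma\mathbf 1_{[0,L-h]},\qquad v_i=\int_{(i-1)/\nu}^{i/\nu}f .
$$
The only nonzero entry of $\boldsymbol\Gamma$ is $\Gamma_{i_*i_*}=\gamma/v_{i_*}$, where $i_*=\nu(L-h)$. Finally, let
$$
\beta_0=(L\,\mathbf e'\mathbf M^{-1}\mathbf v)^{-1},\qquad\boldsymbol\ell=\nu^2\beta_0\mathbf v .
$$

**Lemma 2.6.** *These data are rational, are computable in polynomial time, and define a model of size $r^{O(1)}$ satisfying Assumption 1.1. The norm $\|k-K_L\|_1$ is negligible, $\int k=\int K$, and $\int k^+\le1-L^{-5}$.*

## 3. Proof of Theorem 1.2

### 3.1. The strategy of the proof

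Let $(\mathbf X_t)_{t\in\mathbb R}$ be the stationary Brownian process for the model of Section 2.4. Put $y=\nu^{-2}\mathbf e'\mathbf X$ and $q=y^+$. Sending the initial time in (2.1) to $-\infty$ gives
$$
y=1/L+k*q+\xi,\qquad\xi=\xi_0+\xi_1 . \tag{3.1}
$$
Here $\xi_0$ and $\xi_1$ are centred stationary Gaussian processes, coming from the free coordinates and from the chain respectively. The first satisfies $d\xi_0=-\nu\xi_0\,dt+dZ^0$, where the standard Brownian motion $Z^0$ is $\nu^{-2}$ times the sum of the free coordinates of $\mathbf Z$. Thus (2.2) holds with
$$
\zeta=\xi+(k-K_L)*q .
$$

The stationary profile is critical with high probability, and the mean idleness essentially measures $\lambda(Q_0)$. Without a $\kappa$-clique, $\lambda$ is tiny for every critical profile. With a $\kappa$-clique, critical profiles with small $\lambda$ still exist, so we must show that they carry limited stationary mass. We do this by showing that entering the trap from such a profile is much cheaper than leaving it.

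The next three lemmas are proved in Appendix B.

**Lemma 3.1.** *The probability that $Q_0$ is not critical is negligible, and $\mathbb E\,m(Q_0)^2\le L^{O(1)}$ with an exponent independent of $C_*$. For an absolute $c_1>0$, the event $\mathcal G=\{\int_0^T\zeta^2\le0.02E_*\}$ satisfies*
$$
\mathbb P(\mathcal G^c)\le\exp(-c_1\nu^2E_*).
$$

**Lemma 3.2.** *Suppose $\omega(G)=\kappa$. There is $T_1\le T$ with the following property. For every critical $Q$ with $\lambda(Q)\le1/N$, there is a solution $(y^*,q^*,\zeta^*)$ of (2.2) on $(0,T_1]$, measurable in $Q$, whose initial profile is $Q$, whose final profile is a translate of $\Phi$, and which satisfies*
$$
\int_0^{T_1}(\zeta^*)^2=O(E_*/r).
$$
*The suprema and total variations of $y^*$ and $\zeta^*$ are at most $L^{O(1)}$, with an exponent independent of $C_*$.*

By Lemma 2.3(iii) and (2.3),
$$
\mathcal E(\Phi)=(1/2-o(1))E_*, \tag{3.2}
$$
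so this path ends inside the trap. Let $\mathcal A$ be the event that $Q_0$ is critical and $\lambda(Q_0)\le1/N$.

**Lemma 3.3.** *If $\omega(G)=\kappa$ and $\mathbb P(\mathcal A)\ge1/4$, then*
$$
\mathbb P\big(\mathcal A\cap\{\mathcal E(Q_{T_1})\ge0.44E_*\}\big)\ge\tfrac1{16}\exp\big(-O(\nu^2E_*/r)\big).
$$

### 3.2. Proof of Theorem 1.2

Take expectations in (3.1) and use $\int k=\int K$. This gives
$$
\mathbb E\,y(0)^-=\Big(1-\int K\Big)\mathbb E\,q(0)-\frac1L=\mathbb E\Big[\varepsilon\lambda(Q_0)-\frac{m(Q_0)}L\int K\Big]. \tag{3.3}
$$
By Lemma 3.1 and the Cauchy–Schwarz inequality, noncritical profiles contribute a negligible amount to the last expectation. For critical profiles the bracket equals $\varepsilon(\lambda(Q_0)+O(B^2/L))$.

**Case 1: $\omega(G)<\kappa$.** Lemmas 2.3(i) and 2.4 give $\lambda\le O(L^{-6})$ for every critical profile. Hence $\mathbb E\,y(0)^-=O(\varepsilon B^{-24})$.

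**Case 2: $\omega(G)=\kappa$.** Write $\mathcal H_t=\{\mathcal E(Q_t)\ge0.42E_*\}$. By stationarity and Lemma 2.5(iii),
$$
\mathbb P(\mathcal H_0^c\cap\mathcal H_T)=\mathbb P(\mathcal H_0\cap\mathcal H_T^c)\le\mathbb P(\mathcal G^c).
$$
Lemma 2.4 gives $\mathcal A\subseteq\mathcal H_0^c$, and Lemma 2.5(iii) gives $\mathcal G\cap\{\mathcal E(Q_{T_1})\ge0.44E_*\}\subseteq\mathcal H_T$. Therefore
$$
\mathbb P\big(\mathcal A\cap\{\mathcal E(Q_{T_1})\ge0.44E_*\}\big)\le2\,\mathbb P(\mathcal G^c)\le2\exp(-c_1\nu^2E_*).
$$
Since $r$ and $\nu^2E_*$ are large, Lemma 3.3 forces $\mathbb P(\mathcal A)<1/4$. So with probability at least $2/3$, the profile $Q_0$ is critical and $\lambda(Q_0)>1/N$. All critical profiles have $\lambda\ge-O(B^2/L)$. Thus (3.3) gives $\mathbb E\,y(0)^-\ge\varepsilon B^{-13}/2$.

The two bounds of the theorem follow with $\vartheta=\nu^2\varepsilon B^{-20}$. They give the first consequence for the idleness. The first equality in (3.3) transfers the gap to the queue length, since $1-\int K=1+o(1)$ is a computable rational.

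For the second consequence, note that $(\mathbf e'\mathbf x)^-$ is $\sqrt d$-Lipschitz and has variance $\mathfrak s^{O(1)}$ under $\mu$. Run the sampler independently with $\delta=1/(10\mathfrak s)$, and couple each output optimally with an exact sample. By Markov's inequality, an average over $\mathfrak s^{O(1)}$ runs is within $1$ of the mean idleness with probability at least $2/3$. This decides whether $\omega(G)=\kappa$. ∎

## 4. Proofs of Theorems 1.3 and 1.4

In this section we interpolate the scheme by
$$
\mathbf Y_t=\mathbf Y_{t_i}+(t-t_i)g(\mathbf Y_{t_i})+\boldsymbol\sigma(\mathbf Z_t-\mathbf Z_{t_i}),\qquad t_i\le t\le t_{i+1}.
$$
It then satisfies (2.1) with $\mathbf b_t=g(\mathbf Y_{t_i})-g(\mathbf Y_t)$.

### 4.1. Proof of Theorem 1.3

Fix a large $r$, let $\kappa=2$, and let $G$ consist of two disjoint edges and isolated vertices. Then $D=\{0,\pm d_1,\pm d_2\}$ with distinct $d_1,d_2>0$. Take $\mathbf M,\boldsymbol\Gamma,\mathbf v$ from Section 2.4.

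**Step 1: the trap has two parts.** Call two points *$i$-neighbours* if their difference is at distance less than $2b$ from $\pm d_i$. Let $w_i(Q)$ be the $Q\otimes Q$-measure of such pairs. We claim that
$$
\mathcal E(Q)\ge0.40E_*\quad\Longrightarrow\quad m(Q)\le2\ \text{ and }\ |w_1(Q)-w_2(Q)|\ge0.1 . \tag{4.1}
$$
Write $m=m(Q)$. The hypothesis gives $(m-1)^2\le\varepsilon Lm^2$, so $m=1+o(1)$. It also gives $w_1+w_2\ge w\ge0.4$.

Let $U_i$ be the set of points whose $i$-neighbours have mass at least $1/r$. A point of $U_1\cap U_2$ would yield two intervals of length $4b$, each of mass at least $1/(2r)$. They are in conflict, because there is no pattern of size $3$. Then $w\le m^2-Bb/(4r^2)<0$, which is false. Hence $Q(U_i)\le m/2$ for some $i$.

Two $i$-neighbours have no common $i$-neighbour, so the masses of their neighbourhoods in $U_i$ sum to at most $Q(U_i)$. Integrate this over neighbouring pairs in $U_i$ and apply Cauchy–Schwarz, as in Mantel's theorem. Such pairs have measure at most $Q(U_i)^2/2$. Thus $w_i\le m^2/8+2m/r\le0.15$, which proves (4.1).

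**Step 2: the scheme stays in its part.** Let $\Phi_i$ be the density of Lemma 2.3(iii) for the pattern $\{0,d_i\}$, extended $L$-periodically. Then $w_i(\Phi_i)=1/2$ and $w_{3-i}(\Phi_i)=0$. Define $\mathbf x_i$ by
$$
\beta_0\mathbf x_i=\beta_0\mathbf M^{-1}\mathbf v+\int_0^\infty e^{-\mathbf Ms}(\mathbf M-\boldsymbol\Gamma)\mathbf v\,\Phi_i(-s)\,ds .
$$
The process $\mathbf U=(\beta_0/\beta)\mathbf Y^{\beta\mathbf x_i}$ is the scheme with $\boldsymbol\ell=\beta_0\mathbf v$ and noise $(\beta_0/\beta)\mathbf Z$. After time $t_n$, continue it by the noiseless differential equation. Put $y=\mathbf e'\mathbf U$, with $q=y^+$ for $t>0$ and $q=\Phi_i$ for $t\le0$. By (2.1),
$$
y=1/L+k*q+\xi\qquad(t>0),
$$
where $\xi$ collects the terms of $\mathbf e'\mathbf V$ that contain $\mathbf b$ and $\mathbf Z$.

For $\rho\in(0,1)$, let $\Omega$ be the event that $(\beta_0/\beta)|\mathbf Z_t-\mathbf Z_s|\le\rho$ for all $s,t\le t_n$ with $|t-s|\le1$. Below, $C$ depends only on the fixed model. On $\Omega$, the stochastic convolution is at most $C\rho$ by (A.1), and $|\mathbf b_t|\le C(\eta_0(1+\sup|\mathbf U|)+\rho)$. The proof of Lemma 2.1, applied pathwise, gives $\sup|\mathbf U|\le C(1+\sup|\mathbf b|)$.

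For small $\eta_0$ it follows that $\sup|\xi|\le C(\eta_0+\rho)$. Fix $\eta_0$ and $\rho$ so that this is at most $1/\nu$. Lemma 2.6 then gives $q\le L^5$. So (2.2) holds with $T\sup\zeta^2$ negligible.

By (3.2) and repeated use of Lemma 2.5(iii), on $\Omega$ we have $\mathcal E(Q_t)\ge0.40E_*$ for all $t\ge0$. By (4.1) and continuity, $(w_1-w_2)(Q_t)$ keeps its initial sign.

**Step 3: separation of the laws.** Let $\Psi(\mathbf x)$ be the profile at time $L$ of the noiseless solution started from $\mathbf x$. The map $\Psi$ is Lipschitz into $L^1(\mathbb T)$. Hence the sets
$$
\mathcal S_i=\{\mathbf x:\ m(\Psi(\mathbf x))\le2,\ (w_i-w_{3-i})(\Psi(\mathbf x))\ge0.1\},\qquad i=1,2,
$$
are at some distance $c_0>0$ from each other. Since $Q_{t_n+L}$ is a rotation of $\Psi(\mathbf U_{t_n})$, on $\Omega$ the $i$-th copy satisfies $\mathbf U_{t_n}\in\mathcal S_i$. Moreover,
$$
\mathbb P(\Omega^c)\le(1+t_n)\,\mathbb P\Big(\sup_{t\le2}|\mathbf Z_t|>\frac{\rho\beta}{2\beta_0}\Big).
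$$
The last probability is at most $C'e^{-c'\beta^2}$ if $\alpha=2$, and at most $C'\beta^{-\alpha}$ otherwise. So $\mathbb P(\Omega)\ge3/4$ in the stated range of $t_n$, if $c$ is small.

Testing with $\min\{\operatorname{dist}(\cdot,\mathcal S_1),c_0\}$ shows that the two laws of $\mathbf U_{t_n}$ are at $\mathcal W_1$-distance at least $c_0/2$. Rescaling and the triangle inequality finish the proof. ∎

### 4.2. Proof of Theorem 1.4

Let $p=(1+\alpha)/2$, and let $\mu$ be any invariant probability measure. Constants depend only on $\alpha$ and may change from line to line. Let $\mathbf Y'$ be the scheme started at time $t_j$ with law $\mu$.

**Step 1: moments.** We have $\|\mathbf b_t\|_p\le\mathfrak s^C\eta_1^{1/2}(1+\sup_{s\le t}\|\mathbf Y_s\|_p)$. If $\eta_1$ is a sufficiently small power of $1/\mathfrak s$, this term can be absorbed in Lemma 2.1. The same applies to $\mathbf Y'$. Thus $\|\mathbf Y_t\|_p+\|\mathbf Y'_t\|_p\le\mathfrak s^C$ for all $t\ge t_j$.

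**Step 2: coupling.** The density of $\mathbf Z_\eta$ is radially decreasing, being a scale mixture of Gaussian densities. For $\eta\le1$, its overlap with a translate by a vector of length $a$ is therefore
$$
\mathbb P(|Z^1_\eta|\ge a/2)\ge c\eta(1+a)^{-\alpha}.
$$
The constant does not depend on $d$, since $Z^1$ is a standard one-dimensional stable process.

Couple the two chains maximally at every step. Let $\mathcal B_i$ be the event that they have not met by time $t_i$. Let $a_i$ be the length of the difference between their drifted positions, after multiplication by $\boldsymbol\sigma^{-1}$. By Step 1, $\mathbb E(1+a_i)\le\mathfrak s^C$. Hölder's inequality gives
$$
\mathbb P(\mathcal B_i)-\mathbb P(\mathcal B_{i+1})\ge c\eta_{i+1}\mathbb E\big[\mathbf 1_{\mathcal B_i}(1+a_i)^{-\alpha}\big]\ge\mathfrak s^{-C}\eta_{i+1}\mathbb P(\mathcal B_i)^{1+\alpha}.
$$
Summing over $j\le i<n$ yields $\mathbb P(\mathcal B_n)\le\mathfrak s^C(t_n-t_j)^{-1/(1+\alpha)}$.

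**Step 3: discretization.** Let $P_t$ be the semigroup of (1.1). Zhang [22, Theorem 1.1] proves that
$$
\|\nabla P_t\phi\|_\infty\le C_\alpha\|\boldsymbol\sigma^{-1}\|e^{\Lambda t}t^{-1/\alpha}\|\phi\|_\infty
$$
for $\phi\in C_b^1$ and any $C^1$ drift whose gradient is bounded by $\Lambda$. By mollification, the corresponding Lipschitz bound holds for $g$ and bounded Lipschitz $\phi$, with $\Lambda=\mathfrak s^C$.

Suppose $|\phi|\le1$ and $\operatorname{Lip}(\phi)\le1$. Then $\operatorname{Lip}(P_t\phi)\le\mathfrak s^C$ for all $t$: use Gronwall's inequality for $t\le1/\Lambda$, and the gradient bound at time $1/\Lambda$ for larger $t$. The mean error of one EM step of length $\eta$ from $\mathbf y$ is at most $\mathfrak s^C(1+|\mathbf y|)\eta^{1+1/\alpha}$. Telescoping $\mathbb E\,P_{t_n-t_i}\phi(\mathbf Y'_{t_i})$ over $i$ gives
$$
|\mathbb E\,\phi(\mathbf Y'_{t_n})-\mu(\phi)|\le\mathfrak s^C(t_n-t_j)\eta_{j+1}^{1/\alpha}.
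$$

**Step 4: truncation.** Let $a$ denote the bracket in the theorem. By Step 1 we may assume $a\le1$. Truncate a $1$-Lipschitz function vanishing at the origin at the levels $\pm R$, where $R\ge1$. Steps 1–3 give $\mathcal W_1\le\mathfrak s^C(Ra+R^{1-p})$. The choice $R=a^{-1/p}$ proves the bound with $c=1-1/p$.

For the last assertion take $j=n-\lceil n^{7/8}\rceil$, which gives $a\le\mathfrak s^Cn^{-1/24}$. ∎

## Appendix A. Proofs of the lemmas in Section 2

### A.1. Proof of Lemma 2.1

The matrix $e^{-\mathbf Mt}$ is nonnegative. Its column sums are nonincreasing in $t$ and have integrals at most $\mathfrak s^2$. They are therefore at most $1/2$ at $t=2\mathfrak s^2$, and the $\ell^1$ operator norm of $e^{-\mathbf Mt}$ is at most $2^{1-t/(2\mathfrak s^2)}$. Integration by parts gives
$$
\int_0^te^{-\mathbf M(t-s)}\boldsymbol\sigma\,d\mathbf Z_s=e^{-\mathbf Mt}\boldsymbol\sigma\mathbf Z_t+\int_0^t\mathbf Me^{-\mathbf Ms}\boldsymbol\sigma(\mathbf Z_t-\mathbf Z_{t-s})\,ds. \tag{A.1}
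$$
As $\|\mathbf Z_s\|_p\le C\,d\,s^{1/\alpha}$, this has $L^p$ norm at most $\mathfrak s^C$. So the asserted bound holds for $\mathbf V$.

Write $k=k_1-k_2$, where $k_1=\mathbf e'\mathbf Me^{-\mathbf Ms}\mathbf v$ is a probability density and $k_2=\mathbf e'e^{-\mathbf Ms}\boldsymbol\Gamma\mathbf v\ge0$. The entries of $\boldsymbol\Gamma$ and of $\mathbf e'\mathbf M$ lie in $[0,\mathfrak s]$, so $-k_2'\le\mathfrak s\min\{k_1,k_2\}$. Hence
$$
\int k^+=1-\int\min\{k_1,k_2\}\le1-k_2(0)/\mathfrak s\le1-\mathfrak s^{-2}.
$$
By (2.1), $(\mathbf e'\mathbf U)^+\le|\mathbf e'\mathbf V|+k^+*(\mathbf e'\mathbf U)^+$. Minkowski's inequality gives
$$
\sup_{s\le t}\|(\mathbf e'\mathbf U_s)^+\|_p\le\mathfrak s^2\sup_{s\le t}\|\mathbf e'\mathbf V_s\|_p .
$$
Substituting in (2.1) proves the first claim.

The same argument with upper limits gives $\limsup_{t\to\infty}\|\mathbf X^{\mathbf x}_t\|_p\le\mathfrak s^C$ for every $\mathbf x$. Existence of $\mu$ follows from the Krylov–Bogoliubov theorem. For the moment bound, apply invariance and the reverse Fatou lemma to $\min\{|\mathbf x|^p,R\}$, and let $R\to\infty$. ∎

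### A.2. Proof of Lemma 2.2

Each clique gives a pattern of the same size. Conversely, translate a pattern so that it contains $0$, and write its other elements as $z_s=a_{i_s}-a_{j_s}$ with $i_sj_s$ an edge.

For $s\ne t$ we have $z_s-z_t=a_u-a_{u'}$ for an edge $uu'$. Thus $\{i_s,j_t,u'\}=\{j_s,i_t,u\}$ as multisets. It follows that either $i_s=i_t$ and $j_sj_t$ is an edge, or $j_s=j_t$ and $i_si_t$ is an edge. Distinct pairs that agree pairwise in one coordinate must all agree in the same coordinate. The common vertex and the remaining vertices form a clique as large as the pattern. ∎

### A.3. Proof of Lemma 2.3

(i) By continuity it suffices to treat finitely supported $Q$. If two atoms satisfy $W(\theta-\theta')\le W(0)$, then $w$ is convex in the direction $\delta_\theta-\delta_{\theta'}$. We can then move their total mass to one of them without decreasing $w$.

When no such pair remains, any two atoms either are more than $4B$ apart or have a difference within $2b$ of $D\setminus\{0\}$. So the atoms split into groups of diameter less than $B$, and the interaction between groups is nonpositive. Within a group, round the differences from one fixed atom to integers. Since $6b<1$, this gives a pattern of the same size, so the group has at most $\kappa-1$ atoms. If their masses are $m_i$, the group contributes at most $(\sum m_i)^2-(\kappa-1)\sum m_i^2\le0$.

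(ii) Let $\Sigma=\operatorname{supp}Q\cap\{W*Q\ge2/(3\kappa)\}$, and let $Q'$ be the restriction of $Q$ to $\Sigma$. Markov's inequality for $\max W*Q-W*Q$ gives $Q(\Sigma^c)\le12\kappa B^{-2}$. Hence $\|W*Q-W*Q'\|_\infty=o(1/\kappa)$, and $W*Q'\ge0.6/\kappa$ on $\Sigma$. With $\varsigma=1/(Bb)$, it follows that
$$
\text{the points in conflict with any given }\theta\in\Sigma\text{ have }Q'\text{-mass at most }\varsigma. \tag{A.2}
$$

*The set $\Sigma$ lies near one pattern.* Fix $\theta_0\in\Sigma$. For $z\in D$ let $I_z=\theta_0+z+[-2b,2b]$, and let $\mathcal C=\{z:Q'(I_z)>\varsigma\}$. By (A.2), $\mathcal C$ is a pattern. Let $Q''$ be the restriction of $Q'$ to $\bigcup_{z\in\mathcal C}I_z$, and let $m''$ be its mass.

Within distance $4B$ of $\theta_0$, the measure $Q'-Q''$ has mass at most $(r^2+1)\varsigma=o(1/\kappa)$. So $W*Q''>1/(2\kappa)$ at all points of $\Sigma$ within distance $B$ of $\theta_0$. In particular $m''>0$, and
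$$
\frac{m''}{2\kappa}<w(Q'')\le(m'')^2-(\kappa-1)\sum_{z\in\mathcal C}Q'(I_z)^2\le(m'')^2\Big(1-\frac{\kappa-1}{|\mathcal C|}\Big).
$$
Since $|\mathcal C|\le\kappa$, this forces $|\mathcal C|=\kappa$ and $m''>1/2$.

Thus every point of $\Sigma$ has mass greater than $1/2$ within distance $B$. Any $\theta_1\in\Sigma$ is therefore within $2B$ of $\theta_0$. By (A.2), $\theta_1-\theta_0-z$ is within $4b$ of $D$ for each $z\in\mathcal C$. The integer nearest to $\theta_1-\theta_0$ must then belong to $\mathcal C$, as otherwise it would enlarge the pattern. We conclude that $\Sigma\subseteq\theta_0+\mathcal C+[-4b,4b]$.

*There is an offset with small penalty.* Write points of $\Sigma$ as $\theta_0+z'+u'$ with $z'\in\mathcal C$ and offset $|u'|\le4b$. Put $\Pi(u)=\int\pi(u-u')\,dQ'$. For $|u|\le4b$,
$$
\frac1\kappa\sum_{z\in\mathcal C}(W*Q')(\theta_0+z+u)=\frac{m(Q')}\kappa-\Pi(u). \tag{A.3}
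$$
Let $\bar u\pm\rho$ be the extreme offsets in $\Sigma$. Since $W*Q'\ge0$ on $\Sigma$, we have $\Pi(\bar u\pm\rho)\le1$. Every offset is at distance at least $\rho$ from one extreme, so $\pi(\rho)\le2/m(Q')\le4$.

If $\pi(\bar u-u')>0$, then $u'$ is more than $2b$ from the opposite extreme. Such offsets have mass at most $2\varsigma$. Hence $\Pi(\bar u)\le8\varsigma$, and (A.3) gives $\max W*Q\ge(1-o(1))/\kappa$.

(iii) Choose a smooth probability density $\varphi$ supported in $[-b/2,b/2]$ that equals its maximum on $[-b/2+1/r,\,b/2-1/r]$ and has first two derivatives $O(r^2)$. The maximum is $1/b+O(1/r)$. Put $\Phi=\kappa^{-1}\sum_{z\in\mathcal C}\varphi(\cdot-z)$. Directly from the definition, $W*\Phi=1/\kappa$ on $\mathcal C+[-b/2,b/2]$, and $W*\Phi\le1/\kappa$ on the $3/r$-neighbourhood of this set.

We claim that $W*\Phi\le0$ elsewhere. This is clear at distance at least $B$ from the support. For any other point $\theta=z_1+u$, with $z_1\in\mathbb Z$ and $|u|\le1/2$, it suffices to show that the averaged penalty is at least $1$.

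- If $|u|>b/2+3/r$, then a mass of at least $1/r$, at the far ends of the bumps, has $\operatorname{dist}(\theta-\theta',\mathbb Z)\ge b+1/r$. The averaged penalty is at least $B/r^2$.
- Otherwise $z_1\notin\mathcal C$. As $\mathcal C$ is maximal, $\theta$ is in conflict with a whole bump. The averaged penalty is at least $Bb/\kappa$.

This proves the claim. So $(W*\Phi)^+-b\Phi$ is $O(1/(r\kappa))$ on the flat parts, is $O(1/\kappa)$ on a set of length $O(\kappa/r)$, and vanishes elsewhere. ∎

### A.4. Proof of Lemma 2.4

Write $m=m(Q)$ and $F=F(Q)$. Criticality gives $\|F^-\|\le\varepsilon^2$ and
$$
|\langle Q,F\rangle|\le\varepsilon^2(\|Q\|+\|F\|)\le\varepsilon^2(5\|Q\|+1).
$$
Also
$$
\langle Q,F\rangle=\varepsilon\big(\langle Q,SQ\rangle-w(Q)+\lambda m\big). \tag{A.4}
$$
Using (2.3) and $w(Q)\le m^2$, we obtain $\|Q\|^2/(2A)+\lambda m\le m^2+2\varepsilon$. Since $m=1+L^{-6}\lambda$, this bounds $\lambda$ and $m$ above by constants. On the other hand,
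$$
-\varepsilon^2\sqrt L\le\int F=\varepsilon L\lambda-m\int K,
$$
so $\lambda\ge-O(B^2/L)$. It follows that $m=1+O(L^{-6})$, $\|Q\|^2=O(A)$ and $\langle Q,F\rangle=O(\varepsilon L^{-6})$. Now (A.4) gives $\lambda\le w(Q)+O(L^{-6})$. It also gives $\mathcal E(Q)=(\varepsilon\lambda-\langle Q,F\rangle)/2$, which is the energy estimate.

Let $R$ be a smooth probability density on an interval of length $B^{-4}$ around a maximum point of $W*Q$, with $\|R\|_\infty=O(B^4)$ and $\|R''\|_\infty=O(B^{12})$. By (2.3), $\|SR\|_\infty=O(B^{-3})$. From $\langle R,F\rangle\ge-\varepsilon^2\|R\|$ and the Lipschitz bound on $W$,
$$
\max W*Q\le\lambda+O(B^{-3}).
$$
If $\mathcal E(Q)\in[0.40E_*,0.44E_*]$, then $\kappa\lambda\in[0.79,0.89]$. In that case $Q/m$ satisfies the hypotheses of Lemma 2.3(ii) and violates its conclusion. ∎

### A.5. Proof of Lemma 2.5

(i) Expanding the definition gives
$$
\mathcal E(Q_t)=\int_{t-L}^t\Big(\frac qL-\frac{q^2}2\Big)+\frac12\iint_{[t-L,t]^2}K(s-s')q(s)q(s')\,ds\,ds'-\frac1{2L}.
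$$
Since $K$ is even and $L$-periodic, the derivative is
$$
\Delta(t)\Big(y(t)-\zeta(t)-\frac{q(t)+q(t-L)}2\Big)=\frac{\Delta(t)^2}2+q(t-L)\,y(t)^--\Delta(t)\zeta(t).
$$
This is at least $\Delta(t)^2/4-\zeta(t)^2$.

(ii) For $s\in(t-L,t]$ we have $Q_t(s)=(1/L+(K*Q_s)(s)+\zeta(s))^+$ and $|Q_t-Q_s|\le|Q_t-Q_{t-L}|$. By Young's inequality,
$$
\|Q_t-(1/L+K*Q_t)^+\|\le3\|\Delta\|_{L^2(t-L,t)}+\|\zeta\|_{L^2(t-L,t)}.
$$
Squaring gives (ii).

(iii) The first assertion follows from (i). It implies the second if the energy ever reaches $0.44E_*$. Otherwise the energy stays in $[0.40E_*,0.44E_*]$, and (i) gives $\int_0^T(\Delta^2+\zeta^2)\le\varepsilon$. One of the $\varepsilon^{-4}$ consecutive intervals of length $L$ then contributes at most $\varepsilon^5$. By (ii) the profile at its right endpoint is critical, which contradicts Lemma 2.4. ∎

### A.6. Proof of Lemma 2.6

We have $\gamma\ge1/L+\varepsilon L-O(\varepsilon B^2/L)$ and $K\ge-\varepsilon B-1/L$. So $f\ge\varepsilon$ on $[0,L-h]$. On $(L-h,L]$, the term $\psi$ makes $f$ positive. Also $\int f=1$. Thus $\mathbf v$ is a probability vector, it vanishes on the free coordinates, and $v_{i_*}\ge\varepsilon/\nu$.

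The matrix $\mathbf M$ is a nonsingular M-matrix with $\mathbf e'\mathbf M\ge\mathbf 0$, $\|\mathbf M\|\le2\nu$ and $\|\mathbf M^{-1}\|\le L$. Moreover $|\boldsymbol\Gamma\mathbf v|=\gamma$ and $\mathbf e'\mathbf M^{-1}\mathbf v\ge1/\nu$. These facts give Assumption 1.1 and the size bound. The data are computable in polynomial time, because $f$ is piecewise linear with explicit rational coefficients and breakpoints.

Let $\tau_i$ be a sum of $i$ independent exponential variables of rate $\nu$, with density $f_i$. Then
$$
k(s)=\sum_iv_if_i(s)-\gamma\,\mathbb P(\tau_{i_*}>s).
$$
In particular $\int k=1-\gamma(L-h)=\int K$. For $j\le\nu L$,
$$
\|\mathbb P(\tau_j>\cdot)-\mathbf 1_{[0,j/\nu]}\|_{L^1(\mathbb R_+)}=\mathbb E|\tau_j-j/\nu|\le\sqrt{L/\nu}.
$$
The linear map $\phi\mapsto\sum_i\big(\int_{(i-1)/\nu}^{i/\nu}\phi\big)f_i$ is an $L^1$ contraction, and it sends $\mathbf 1_{[0,j/\nu]}$ to $\mathbb P(\tau_j>\cdot)$. So it moves each $\mathbf 1_{[0,a]}$ with $a\le L$ by at most $3\sqrt{L/\nu}$.

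The function $f$ is a superposition of these indicators, with total weight equal to its total variation $O(1/h)$. Hence $\|k-K_L\|_1=O(h^{-1}\sqrt{L/\nu})$, which is negligible.

Finally, $K<0$ outside $[-h,h]$, and $K\le1/(2h)-1/L$ inside. So $\int K^+\le1-2L^{-5}$, and the bound on $\int k^+$ follows. ∎

## Appendix B. Proofs of the lemmas in Section 3

### B.1. Proof of Lemma 3.1

For a stationary process $\phi$ and $p\ge2$, write $[\phi]_p=\big(\mathbb E\|\phi\|_{L^2(0,T)}^p\big)^{1/p}$.

The covariance function of $\xi_0$ is $e^{-\nu|t|}/(2\nu)$. Its covariance operator on $L^2(0,T)$ thus has trace $T/(2\nu)$ and norm at most $\nu^{-2}$. Gaussian concentration gives $[\xi_0]_p\le\sqrt{T/\nu}+O(\sqrt p/\nu)$. Also
$$
\operatorname{Var}\xi_1(0)=\nu^{-4}\sum_{i\le\nu L}\int_0^\infty\mathbb P(\tau_i>s)^2\,ds\le L^2\nu^{-3},
$$
so $[\xi_1]_p=O(\sqrt{pT}\,L\nu^{-3/2})=O(\sqrt p/\nu)$.

By (3.1), $q\le1+|\xi|+k^+*q$. All moments are finite by Lemma 2.1. Minkowski's inequality, stationarity and Lemma 2.6 give
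$$
[q]_p\le L^5\big(\sqrt T+[\xi]_p\big),\qquad[\zeta]_p\le[\xi]_p+\|k-K_L\|_1[q]_p\le\delta_0+O(\sqrt p/\nu), \tag{B.1}
$$
where $\delta_0$ is negligible and independent of $p$.

Take $p=c_1\nu^2E_*$, with $c_1$ small enough that $[\zeta]_p\le e^{-1}\sqrt{0.02E_*}$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le e^{-p}$.

Now take $p=2$. Then $\mathbb E\,m(Q_0)^2\le L[q]_2^2\le L^{O(1)}$. By stationarity and Lemma 2.5(i), $\mathbb E\int_0^L\Delta^2\le4\,\mathbb E\int_0^L\zeta^2$, which is negligible. Lemma 2.5(ii) and Markov's inequality show that the probability that $Q_L$ is not critical is negligible. Finally, $Q_L$ has the law of $Q_0$. ∎

### B.2. Proof of Lemma 3.2

We prescribe $y^*=y_j$ on the $j$-th revolution $((j-1)L,jL]$, where $y_j$ is a function on $\mathbb T$, and define $\zeta^*$ by (2.2). Put $Q^0=Q$ and $Q^j=y_j^+$ for $j\ge1$. On the $j$-th revolution, as a function of $\theta\in(0,L]$,
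$$
\zeta^*=y_j-1/L-K*Q^j+\varrho_j,\qquad\varrho_j(\theta)=\int_\theta^LK(\theta-\theta')(Q^j-Q^{j-1})(\theta')\,d\theta' . \tag{B.2}
$$
Note that $\|\varrho_j\|\le3\|Q^j-Q^{j-1}\|$.

**Step 1: a nearly empty arc.** Let $y_0=1/L+K*Q$. Then $\|y_0^+-Q\|\le\varepsilon^2$ and $y_0\ge\varepsilon(W*Q-1/N)$. Among the $N$ arcs $(iN,(i+1)N]$, take the first one of least $Q$-mass. This mass is at most $2/N$. Remove a length $5B$ from each end, and call the remaining arc $I$. Then
$$
\|y_0^-\mathbf 1_I\|\le\varepsilon\big(2\|W\|/N+N^{-1/2}\big)=O(\varepsilon B^{-9/2}).
$$
Inside $I$ place a translate of $\Phi$, still written $\Phi$, and a smooth probability density $R$ with $\|R\|+\|R''\|=O(N^{-1/2})$. Keep their supports at least $5B$ apart. By (2.3),
$$
\|S\Phi\|+\|R\|+\|SR-W*R\|=O(B^{-9/2}). \tag{B.3}
$$
Put $P_s=s\Phi+(1-s)R$. Let $J'$ be the least integer with $(1-2b\varepsilon)^{J'}\le1/N$, so that $J'=O(\varepsilon^{-1}\log N)$. Set $s_i=(1-2b\varepsilon)^{J'-i}$ for $0\le i\le J'$. Since $\lambda(P_s)=0$ and $s_0\le1/N$, we have $\|F(P_{s_0})\|=O(\varepsilon B^{-9/2})$.

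**Step 2: moving the mass into the arc.** Let $J=B^8/\varepsilon$. For $1\le j\le J$, put $\tau=j/J$ and
$$
y_j=(1-\tau)(y_0+y_0^-\mathbf 1_I)+\tau P_{s_0}.
$$
As $P_{s_0}$ is supported in $I$, we have $Q^j=(1-\tau)y_0^++\tau P_{s_0}$. Therefore
$$
y_j-1/L-K*Q^j=(1-\tau)\big[y_0^-\mathbf 1_I+K*(Q-y_0^+)\big]+\tau F(P_{s_0}).
$$
This has norm $O(\varepsilon B^{-9/2})$. So does $\varrho_j$, because $\|Q^j-Q^{j-1}\|=O(\sqrt A/J+\varepsilon^2)$ by Lemma 2.4. These revolutions contribute $O(J\varepsilon^2B^{-9})=O(\varepsilon/B)$ to $\int(\zeta^*)^2$.

**Step 3: growth of the clique.** For $1\le i\le J'$, put
$$
y_{J+i}=P_{s_i}-\varepsilon s_i(W*\Phi)^- .
$$
The function $(W*\Phi)^-$ vanishes on the supports of $\Phi$ and $R$. So $Q^{J+i}=P_{s_i}$, and $Q^{J+i}-Q^{J+i-1}=2b\varepsilon s_i(\Phi-R)$.

Since $\Phi$ vanishes near $0$ and $L$, exactly half of $\psi$ contributes to the following integral. In $L^2$,
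$$
\int_\theta^LK(\theta-\theta')\Phi(\theta')\,d\theta'=\tfrac12\Phi(\theta)+O\big(hr^2+\varepsilon B^2+L^{-1/2}\big).
$$
Thus $\varrho_{J+i}=b\varepsilon s_i\Phi+O(\varepsilon B^{-9/2})$. By (B.2) and (B.3), on this revolution
$$
\zeta^*=\varepsilon s_i\big(b\Phi-(W*\Phi)^+\big)+O(\varepsilon B^{-9/2})\qquad\text{in }L^2 .
$$
Now use Lemma 2.3(iii) and $\sum_is_i^2=O(1/\varepsilon)$. These revolutions contribute
$$
O\big(\varepsilon/(r\kappa)+\varepsilon B^{-9}\log N\big).
$$
The total cost is $O(E_*/r)$. At time $T_1=(J+J')L\le T$ the profile is $P_1=\Phi$.

It remains to bound the suprema and total variations. For $K$ and $K_L$ both are $O(1/h)$. Convolving with an integrable function multiplies such bounds by at most its $L^1$ norm. This controls $y_0$, hence each $y_j$, and also $K_L*q^*$. There are at most $\varepsilon^{-4}$ revolutions, so the resulting bounds are $L^{O(1)}$. ∎

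### B.3. Proof of Lemma 3.3

Work under $\mathbb P_{\mathcal A}=\mathbb P(\cdot\mid\mathcal A)$. Take the path of Lemma 3.2 for $Q=Q_0$, and set $q^*=q$ for $t\le0$. We steer the process along this path with the feedback control
$$
u=y^*-1/L-K_L*q=\zeta^*-K_L*(q-q^*)\qquad\text{on }(0,T_1].
$$
Extend $u$ and $\zeta^*$ by zero, and define
$$
\frac{d\widetilde{\mathbb P}}{d\mathbb P_{\mathcal A}}=\exp\Big(\nu\int_0^{T_1}u\,dZ^0-\frac{\nu^2}2\int_0^{T_1}u^2\Big).
$$
Given the past at time $0$, the control grows at most linearly in the supremum of the driving Brownian path. So $\widetilde{\mathbb P}$ is a probability measure by Beneš's criterion, and the law of the past is unchanged.

Let $\chi(s)=\nu e^{-\nu s}\mathbf 1_{s\ge0}$. By Girsanov's theorem, $\xi=\tilde\xi+\chi*u$, where $\tilde\xi$ has under $\widetilde{\mathbb P}$ the law that $\xi$ has under $\mathbb P_{\mathcal A}$. Substituting in (3.1) gives, on $(0,T_1]$,
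$$
y-y^*=(\chi*\zeta^*-\zeta^*)+\tilde\xi+(k-K_L)*q^*+(k-\chi*K_L)*(q-q^*).
$$
We estimate the four terms in $L^2(\widetilde{\mathbb P};L^2(0,T_1))$. We use that $\|\chi*\phi-\phi\|_1$ is at most $\nu^{-1}$ times the total variation of $\phi$.

- The first term is negligible by the last assertion of Lemma 3.2.
- The second is at most $2[\xi]_2$, since $\mathbb P(\mathcal A)\ge1/4$. This is negligible.
- The third is at most $\|k-K_L\|_1\big(2[q]_2+L^{O(1)}\big)$, as one sees by splitting $q^*$ at time $0$. This is negligible by (B.1).
- The fourth is at most half of $\|y-y^*\|_{L^2(0,T_1)}$, pathwise. Indeed, $|q-q^*|\le|y-y^*|$, and $\|k-\chi*K_L\|_1$ is negligible.

After absorbing the fourth term, we find that the norm of $y-y^*$ is negligible. So $\|Q_{T_1}-\Phi\|\le\varepsilon^2$ with $\widetilde{\mathbb P}$-probability at least $1/2$. On this event $\mathcal E(Q_{T_1})=\mathcal E(\Phi)+O(\varepsilon^2)\ge0.44E_*$, by (3.2).

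The relative entropy of $\widetilde{\mathbb P}$ with respect to $\mathbb P_{\mathcal A}$ is
$$
H=\frac{\nu^2}2\,\widetilde{\mathbb E}\int_0^{T_1}u^2\le\nu^2\,\widetilde{\mathbb E}\int_0^{T_1}\big((\zeta^*)^2+9(y-y^*)^2\big)=O(\nu^2E_*/r).
$$
For any event $\mathcal B$, the entropy inequality reads $\widetilde{\mathbb P}(\mathcal B)\log(1/\mathbb P_{\mathcal A}(\mathcal B))\le H+\log2$. Hence $\mathbb P_{\mathcal A}(\mathcal E(Q_{T_1})\ge0.44E_*)\ge e^{-2H}/4$. Multiplying by $\mathbb P(\mathcal A)\ge1/4$ proves the lemma. ∎
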